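# The price of finite-sample coverage with contaminated data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a randomized prediction set must grow in order to cover a clean outcome, marginally and in finite samples, when only contaminated data are observed. Coverage is required over an arbitrary dominated convex model, in which the contamination need not be known, invertible or identifiable. Size is assessed with a fixed finite measure, over a convex subclass satisfying a quadratic margin condition. We prove that the minimax excess size over the oracle has the same rate as the sum of two terms: the error of learning the oracle set without any guarantee, and a penalized two-point modulus. This holds for regular rates no faster than $1/n$, locally uniformly in the coverage level. The upper bound comes from a calibration algorithm that uses neither exchangeability nor a confidence margin. Its input is obtained in general from a minimax theorem, and is explicit in several important models. In particular, the algorithm gives exact coverage under known invertible label noise and, for bounded responses, under any known additive noise.

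## 1 Introduction

### 1.1 Background and motivation

With clean data, conformal inference provides finite-sample coverage almost for free. It is valid for every distribution, and its sets are nearly as small as those of an oracle whenever the oracle can be learned [1, 2, 3]. The argument relies on exchangeability between the observations and the test point, which fails when the observations are contaminated.

Sesia, Wang and Tong [4] restored coverage for classification with class-conditional label noise. They estimate the effect of the noise on coverage and add a margin of order $n^{-1/2}$ for the estimation error. When the noise matrix is known only within bounds, their coverage upper bound retains a slack that does not vanish. They list regression and survival analysis among the open directions.

Their work raises a general question: which losses of efficiency are forced by the contamination, and which come from the method used to correct it? An answer should give the size of the smallest valid prediction sets under a given contamination model. This paper answers the question, at the level of rates, for convex models.

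### 1.2 Preview of the contributions and paper outline

Let $Q=(P,\tilde P)$ consist of a clean and an observed distribution, and let $s_Q$ be the size of the oracle prediction set. Coverage is required for every $Q$ in a model $\mathcal Q$, and size is assessed on a subclass $\mathcal Q_0$. Let $R_n$ be the minimax excess size among valid procedures, and let $L_n$ be the minimax error of learning the oracle set with no validity requirement.

Suppose that $\mathcal Q$ is convex and dominated, that size is given by a fixed probability measure, and that $\mathcal Q_0$ is convex and satisfies a quadratic margin condition. Our main result says that $R_n$ has the same rate as

$$
L_n+r_n,\qquad r_n=\sup_{Q\in\mathcal Q_0,\;Q'\in\mathcal Q}\big\{s_{Q'}-s_Q-nH^2(\tilde P',\tilde P)\big\},
$$

where $H$ is the Hellinger distance. Theorem 5 makes this precise for rates no faster than $1/n$, locally uniformly in the level.

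Thus the cost of validity over an entire model, however large, is determined by one alternative at a time. Moreover, the Hellinger distance enters as a penalty, whereas in the theory of confidence intervals it enters as a constraint. The resulting rates can be polynomially faster than those of methods based on confidence bounds.

| Observations | Price $r_n$ |
|---|---|
| Labels with a known invertible noise matrix | $O(1/n)$ |
| Feature-dependent label noise, within $\eta$ of such a matrix | $O(\eta+1/n)$ |
| Current-status censoring | $\asymp n^{-2/3}$ |
| Laplace measurement error | $\asymp n^{-2/5}$ |
| Gaussian measurement error | $\asymp(\log\log n/\log n)^2$ |

The last three rows concern a bounded scalar outcome, with size assessed at regular symmetric unimodal densities. In these rows the stated rate is also that of $R_n$, and explicit procedures attain it with exact coverage for every clean distribution.

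Section 2 states the problem and the lower bound. Section 3 presents the algorithm and the matching upper bound. Section 4 treats the models in the table, and Section 5 discusses limitations. The proofs are in Section A1.

### 1.3 Related work

Einbinder et al. [5] give conditions under which standard conformal sets are conservative under label noise, and Barber et al. [6] give worst-case coverage bounds. Adaptive corrections for classification are developed in [4, 7, 8, 9], with finite-sample margins of order $n^{-1/2}$. Cohen et al. [10] estimate a clean regression threshold by deconvolution, and Zheng et al. [11] apply a minimax argument to randomized sets in a latent-variable problem. Noise-corrected losses are not monotone. The general risk-control bounds of [12, 13] for such losses require stability or lose a term of order at least $n^{-1/2}$. We know of no earlier characterization of the optimal excess size across contamination models.

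The closest theory concerns linear functionals over convex classes. There, a two-point modulus governs estimation [14, 15, 16] and the expected length of confidence intervals [17]. Our Lemma A1 adapts the duality argument of Juditsky and Nemirovski [15] and Polyanskiy and Wu [16]. Our lower bound is a constrained-risk argument in the spirit of Brown and Low [18].

The algorithm also draws on existing ideas. These include unbiased corrected losses [19], dual bounds that stay valid under a poor pilot fit [20], feedback on the nominal level [21], and geometrically weighted stages for removing bias [22]. The scalar examples use deconvolution kernels [23] and moment matching [24]. The new contributions are the characterization by $L_n+r_n$ and the construction that attains it with no loss of coverage.

## 2 Preliminaries

### 2.1 Problem statement

A clean test point $Z=(X,Y)$ has law $P$. Independently, we observe i.i.d. records $\tilde Z_1,\dots,\tilde Z_n$ with law $\tilde P$. Both sample spaces are standard Borel. A *model* is a set $\mathcal Q$ of pairs $Q=(P,\tilde P)$. We write $Pf=\int f\,dP$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

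A randomized prediction set is described by a measurable function $\phi$ with values in $[0,1]$. It includes $y$ at $x$ with probability $\phi(x,y)$. We fix a convex class $\Phi$ of such functions that contains the constants $0$ and $1$. For example, $\Phi$ may contain all functions, or only the non-increasing functions of a given conformity score.

The *size* of $\phi$ is $\mu\phi$, for a fixed probability measure $\mu$. If $\mu$ is a feature distribution times the uniform distribution on the labels, this is the normalized average cardinality or length. The miscoverage and the oracle size are

$$
m_Q(\phi)=P(1-\phi),\qquad s_Q(a)=\inf\{\mu\phi:\phi\in\Phi,\ m_Q(\phi)\le a\}.
$$

The function $s_Q$ is convex and non-increasing on $[0,1]$, with $s_Q(1)=0$.

A data-dependent $\hat\phi\in\Phi$ is *valid at level* $\alpha$ if $\mathbb E_Q\,m_Q(\hat\phi)\le\alpha$ for all $Q\in\mathcal Q$. This is the usual marginal coverage guarantee. For a non-empty $\mathcal Q_0\subseteq\mathcal Q$, define

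$$
R_n(\alpha)=\inf_{\hat\phi\text{ valid at level }\alpha}\ \sup_{Q\in\mathcal Q_0}\big\{\mathbb E_Q\,\mu\hat\phi-s_Q(\alpha)\big\}.
$$

**Assumption 1.** The model $\mathcal Q$ is convex. Its clean laws and $\mu$ are dominated by a probability measure $\nu$, and its observed laws by a probability measure $\tilde\nu$. The class $\Phi$ is weak\*-closed in $L^\infty(\nu)$.

### 2.2 Relevant technical background

Efficiency will be studied under a two-sided margin condition, similar to those in [2, 3].

**Assumption 2.** There are an open interval $I\subseteq(0,1/2)$ and a constant $\kappa\ge1$ such that, for all $Q\in\mathcal Q_0$ and $a\in I$, some number $\lambda_Q(a)$ satisfies

$$
\kappa^{-1}(u-a)^2\le s_Q(u)-s_Q(a)+\lambda_Q(a)(u-a)\le\kappa(u-a)^2,\qquad u\in[0,1].\tag{1}
$$

This holds if $s_Q''$ is uniformly bounded above and away from zero on a neighborhood of the closure of $I$. It is never needed for coverage. Taking $u=1$, taking $u=0$, and adding (1) for two levels give

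$$
\frac1{2\kappa}\le\lambda_Q(a)\le\frac1a,\qquad|\lambda_Q(a)-\lambda_Q(a')|\le2\kappa|a-a'|.\tag{2}
$$

The loss for learning the oracle set is the Lagrangian regret

$$
\ell_{Q,a}(\phi)=\mu\phi-s_Q(a)+\lambda_Q(a)\{m_Q(\phi)-a\}\ \ge\ \kappa^{-1}\{m_Q(\phi)-a\}^2.\tag{3}
$$

By (1), this loss is within constant factors of the squared coverage error plus the excess size at the achieved coverage. Define

$$
L_n(a)=\inf_{\hat\phi}\sup_{Q\in\mathcal Q_0}\mathbb E_Q\,\ell_{Q,a}(\hat\phi),
$$

where the infimum is over all procedures, valid or not. A *regular rate* is a positive non-increasing sequence $\rho_n$ such that $n\rho_n$ is non-decreasing.

We use two classical minimax theorems.

- **(M1)** [25]. If $F(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and affine in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.
- **(M2)** [26]. Consider a dominated experiment, a compact metric action space, and a bounded loss that is lower semicontinuous in the action. Then some randomized rule has maximum risk equal to the supremum of the Bayes risks over finitely supported priors.

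### 2.3 A general size lower bound under contamination

For real $k\ge0$, define the *price modulus*

$$
r_k(a)=\sup_{Q\in\mathcal Q_0,\;Q'\in\mathcal Q}\big\{s_{Q'}(a)-s_Q(a)-kH^2(\tilde P',\tilde P)\big\}.\tag{4}
$$

It lies in $[0,1]$ and is non-increasing in $k$.

**Theorem 1.** Under Assumption 2, for all $n\ge1$ and $\alpha\in I$,

$$
R_n(\alpha)\ge\max\big\{L_n(\alpha),\ \tfrac12r_{Cn}(\alpha)\big\},\qquad C=3+2\kappa/\alpha^2.
$$

To interpret (4), let $\omega(\varepsilon)$ be the supremum of $s_{Q'}(\alpha)-s_Q(\alpha)$ over the same pairs, subject to $H(\tilde P',\tilde P)\le\varepsilon$. Then $r_n=\sup_\varepsilon\{\omega(\varepsilon)-n\varepsilon^2\}$.

Suppose a method guarantees $m_{Q'}(\hat\phi)\le\alpha$ with probability $1-\delta$ for every $Q'$. Under $Q$, its size is then at least $s_{Q'}(\alpha)$ with probability at least $1-\delta-\sqrt nH(\tilde P',\tilde P)$. Such a method therefore pays $\omega$ at scale $n^{-1/2}$. If $\omega(\varepsilon)\asymp\varepsilon^\theta$ with $0<\theta\le1$, this is of order $n^{-\theta/2}$, while $r_n\asymp n^{-\theta/(2-\theta)}$. Attaining Theorem 1 requires a different kind of calibration.

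## 3 General methodology

### 3.1 Coverage certificates

**Definition 1.** A *certificate* is a pair $(\phi,\psi)$, with $\phi\in\Phi$ and $\psi$ a bounded measurable function of one observed record, such that

$$
m_Q(\phi)\le\tilde P\psi\qquad\text{for all }Q\in\mathcal Q.
$$

It is *exact* if equality always holds.

For $a\in[0,1]$, the constant pair $(1-a,a)$ is an exact certificate, which we call *trivial*.

Fix $\alpha\in(0,1/2)$, a window $0<w\le\alpha/2$, and $b=\alpha/12$. A *certifier* is a measurable, possibly randomized rule that takes $k\ge1$ records and a level $a$ with $|a-\alpha|\le w$. It returns a certificate with $|\psi-a|\le bk$. A good certifier returns a small set with $\tilde P\psi\approx a$, but coverage will not depend on its accuracy.

### 3.2 The calibration algorithm

Each stage fits a certificate and estimates its miscoverage bound on fresh data. Any deviation from the target is passed to the later stages, which have less weight and fewer data.

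> **Algorithm 1: Calibration with certificates**
>
> **Input:** $n$ observed records, parameters $\alpha$ and $w$, and a certifier.
>
> 1. Set $a_1=\alpha$. Form disjoint blocks $D_j,D_j'$ of the data, for $j\ge1$, each of size $k_j=\lfloor n2^{-j-1}\rfloor$.
> 2. For $j=1,2,\dots$:
>    - If $k_j=0$ or $|a_j-\alpha|>w$, set $\phi_j=1-a_j$ and $B_j=0$.
>    - Otherwise the stage is *active*. Apply the certifier to $D_j$ at level $a_j$, obtaining $(\phi,\psi)$. Add up the terms $\{\psi(\tilde Z)-a_j\}/k_j$ over $\tilde Z\in D_j'$, one at a time. Stop when the sum exceeds $b$ in absolute value or the block is exhausted. Let $B_j$ be the final sum and $\tau_j$ the number of terms, and set
>    $$\phi_j=\frac{\tau_j}{k_j}\,\phi+\Big(1-\frac{\tau_j}{k_j}\Big)(1-a_j).$$
>    - Set $a_{j+1}=a_j-3B_j$.
>
> **Output:** $\hat\phi=\sum_{j\ge1}3\cdot4^{-j}\phi_j$.

There are at most $\log_2n$ active stages, after which $\phi_j$ no longer changes.

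**Theorem 2.** For any model, any certifier and any $n$, Algorithm 1 is valid at level $\alpha$. If all the certificates are exact, its coverage equals $1-\alpha$ for every $Q\in\mathcal Q$.

To describe its size, define the *cost* of a certificate at $Q\in\mathcal Q_0$, level $a$ and block size $k$ as

$$
\operatorname{cost}(\phi,\psi)=\underbrace{\mu\phi-s_Q(a)+\lambda_Q(a)(\tilde P\psi-a)}_{J}+\frac{\operatorname{Var}_{\tilde P}\psi}{k}.\tag{5}
$$

The certificate property gives $J\ge\ell_{Q,a}(\phi)\ge0$. The trivial certificate has cost at most one. Let $\gamma_k(Q)$ be the supremum, over $|a-\alpha|\le w$, of the expected cost of the certifier applied to $k$ records. Set $\gamma_0(Q)=1$.

**Theorem 3.** Suppose Assumption 2 holds and $[\alpha-w,\alpha+w]\subset I$. For every $Q\in\mathcal Q_0$, Algorithm 1 satisfies

$$
\mathbb E_Q\,\mu\hat\phi-s_Q(\alpha)\le C\sum_{j\ge1}3^{-j}\gamma_{k_j}(Q).
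$$

In particular, if $\gamma_k(Q)\le\rho_k$ for all $k\ge1$ and a regular rate $\rho$, the excess size is at most $C(\rho_n+1/n)$. The constant $C$ depends only on $\alpha,w,\kappa$.

The cost contains the variance of the estimated miscoverage, where a confidence margin would contribute its standard deviation. The coverage is also stable across calibration samples: by (3) and validity, $\mathbb E_Q\{m_Q(\hat\phi)-\alpha\}^2$ is at most $\kappa$ times the excess size.

### 3.3 Optimal calibration under a convex contamination model

A certificate must hold over the whole model, which looks restrictive. The next result shows that, under convexity, learning a certificate is no harder than learning the oracle set, apart from the price modulus.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, $\mathcal Q_0$ is convex, and $[\alpha-2w,\alpha+2w]\subset I$. There is a certifier such that, for all $k\ge1$,

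$$
\sup_{Q\in\mathcal Q_0}\gamma_k(Q)\le C\sup_{|a-\alpha|\le2w}\{L_k(a)+r_{ck}(a)\}+\frac Ck,
$$

where $c,C>0$ depend only on $\alpha,w,\kappa$. If $\mathcal Q_0$ is not convex, the same bound holds with $\mathcal Q_0$ replaced by its convex hull in (4).

Together, Theorems 1–4 give the main result.

**Theorem 5 (The price of coverage).** Suppose Assumptions 1 and 2 hold and $\mathcal Q_0$ is convex. For every regular rate $\rho_n$, the following are equivalent:

1. $R_n(\alpha)=O(\rho_n)$, uniformly for $\alpha$ in each compact subset of $I$.
2. $L_n(\alpha)+r_n(\alpha)=O(\rho_n)$, uniformly for $\alpha$ in each compact subset of $I$.

When they hold, Algorithm 1 with a suitable certifier attains this rate.

Hence an achievable learning rate survives the requirement of finite-sample coverage exactly when the modulus decays at least as fast. If $\mathcal Q_0$ is a single distribution, then $L_n=0$, and the modulus alone determines the achievable regular rates at that distribution.

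Convexity of $\mathcal Q$ cannot be dropped. Let $\mathcal Q_0=\{Q\}$, with $\tilde P$ uniform on $[0,1]$. Add alternatives $Q_i$ whose observed densities are $1+e_i/2$, where $e_i$ is the $i$th Rademacher function. Give them a common clean law whose oracle size exceeds $s_Q(\alpha)$ by $\delta>0$. Then $L_n=r_n=0$ for large $n$. However, the $\chi^2$-divergence of $N^{-1}\sum_{i\le N}\tilde P_i^n$ from $\tilde P^n$ is $\{(5/4)^n-1\}/N$, which vanishes as $N\to\infty$. By (8) below, $R_n(\alpha)\ge\delta$ for every $n$.

### 3.4 The limiting size without a margin condition

When the clean law is not identifiable, the modulus need not vanish. The limiting size can then be found exactly. Define

$$
s_Q^*(\alpha)=\lim_{\varepsilon\downarrow0}\ \sup\{s_{Q'}(\alpha):Q'\in\mathcal Q,\ H(\tilde P',\tilde P)\le\varepsilon\}.
$$

**Proposition 1.** Suppose Assumption 1 holds. Every valid procedure satisfies $\mathbb E_Q\,\mu\hat\phi\ge s_Q^*(\alpha)$ for all $n$ and all $Q\in\mathcal Q$. Conversely, there is one sequence of valid procedures such that $\mathbb E_Q\,\mu\hat\phi\to s_Q^*(\alpha)$ for every $Q\in\mathcal Q$.

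## 4 Applications

### 4.1 Classification under a known label contamination model

Suppose $\tilde Z=(X,\tilde Y)$ and $\mathbb P[\tilde Y=l\mid X,Y=y]=T_{ly}$, for a known invertible matrix $T$. Let $M$ be the largest absolute column sum of $T^{-1}$. Every $\phi$ has the exact certificate

$$
\psi(x,l)=\sum_y(T^{-1})_{yl}\{1-\phi(x,y)\},\qquad|\psi|\le M.
$$

Any learner therefore yields a certifier, using the trivial certificate when $bk<M+1$. Its cost is at most $\ell_{Q,a}(\phi)+CM^2/k$, so Theorems 2 and 3 give the following.

**Corollary 1.** With any learner, this version of Algorithm 1 has coverage exactly $1-\alpha$ for every clean distribution and every $n$. Suppose further that $Q$ satisfies Assumption 2 with $[\alpha-w,\alpha+w]\subset I$. If the learner's expected loss at these levels is bounded by a regular rate $\rho_k$, the excess size at $Q$ is at most $C(\rho_n+M^2/n)$.

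Here $\mu$ may depend on $Q$, because Algorithm 1 does not use it.

Label-conditional coverage follows in the same way. Condition on the noisy labels, and let one record consist of a feature $X_l$ from each noisy class $l$. With $V$ the inverse mixing matrix of [4], the function $\sum_lV_{yl}\{1-\phi(X_l,y)\}$ is an exact certificate for class $y$.

### 4.2 Classification under a bounded label contamination model

Now assume only that the law of $\tilde Y$ given $(X,Y=y)$ lies in a known closed convex set $\mathcal T_y$. It may otherwise depend arbitrarily on $X$. With a dominated family of feature laws and weak\*-closed $\Phi$, Assumption 1 holds, since the conditional law under a mixture is a convex combination of conditional laws. Proposition 1 then identifies the unavoidable limiting slack.

To bound the modulus, note that

$$
s_{Q'}(a)\le s_Q(a)+\delta/a,\qquad\delta=\operatorname{TV}(P,P').
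$$

Indeed, if $m_Q(\phi)\le a$, mixing $\phi$ with the full set, with weight $\delta/(a+\delta)$ on the latter, gives miscoverage at most $a$ under $Q'$.

Suppose each $\mathcal T_y$ lies within total variation distance $\eta$ of column $y$ of an invertible $T$. Then $\delta\le M\{H(\tilde P,\tilde P')+2\eta\}$. For every $\mathcal Q_0$, it follows that

$$
r_k(a)\le\frac{2M\eta}a+\frac{M^2}{4a^2k}.
$$

### 4.3 Regression and survival data

Let $Z\in[-1,1]$. In regression, $Z$ can be the residual of a bounded response from a previously fitted model. Let $\mu$ be uniform on $[-1,1]$, let $\Phi$ be unrestricted, and allow every clean density in $\mathcal Q$. Consider three observation schemes:

- **Laplace error:** $\tilde Z=Z+\xi$, with $\xi$ independent and Laplace with known scale $\sigma$.
- **Gaussian error:** $\tilde Z=Z+\xi$, with $\xi\sim N(0,\sigma^2)$ independent and $\sigma$ known.
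- **Current status:** $\tilde Z=(U,\mathbb 1\{|Z|\le U\})$, with $U$ independent and uniform on $[0,1]$. Here $|Z|$ is the event time.

Let $\mathcal P_A$ be the class of even Lipschitz densities on $[-1,1]$ with $1/A\le p\le A$, and with $1/A\le-p'\le A$ almost everywhere on $(0,1)$.

**Theorem 6.** Fix $\alpha\in(0,1/2)$, and let $\mathcal Q_0$ be any non-empty class whose clean densities lie in $\mathcal P_A$. As $n\to\infty$,

$$
R_n(\alpha)\asymp r_n(\alpha)\asymp
\begin{cases}
n^{-2/5}&\text{for Laplace error},\\
(\log\log n/\log n)^2&\text{for Gaussian error},\\
n^{-2/3}&\text{for current status}.
\end{cases}
$$

The upper bounds are attained by explicit certifiers, with coverage exactly $1-\alpha$ for every $n$ and every law on $[-1,1]$. Exact coverage and the Gaussian upper bound also hold for independent additive noise with any known distribution.

Thus a bounded response can always be covered exactly under known additive noise, however ill-posed the deconvolution. Among such noise laws, the Gaussian has the worst possible rate. The lower bounds hold even when size is assessed at a single distribution.

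## 5 Discussion

In convex models, certificates can replace exchangeability as the basis for finite-sample prediction. Under the conditions of Theorem 5, restricting attention to them loses nothing in rate. A new contamination model can then be analyzed by solving a learning problem and evaluating (4).

The results have several limitations. The certifier of Theorem 4 is not constructed efficiently, the constants are not optimized, and no numerical study is reported. The sets are randomized and may be empty or full. Each constant set has loss at least $\alpha^2/\kappa$, however, so the expected weight on such sets is at most $\kappa/\alpha^2$ times the excess size.

The characterization also needs a fixed finite size measure and quadratic curvature. It does not cover non-convex models, such as an unknown noise matrix constrained to be the same for all features. Finding its analogue for those models, and for overlapping group guarantees, remains open.

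## A1 Mathematical proofs

Constants may change from line to line. Under Assumption 1, bounded subsets of $L^\infty(\nu)$ and $L^\infty(\tilde\nu)$ are weak\*-metrizable. We represent each element by the upper limit of its averages over a fixed generating sequence of nested finite partitions. Evaluation is then jointly measurable in the element and the point.

We use the standard bounds $\operatorname{TV}\le H$ and $H^2(P^n,P'^n)\le nH^2(P,P')$. For observed densities $\tilde p,\tilde p'$, let $g=(\tilde p'-\tilde p)/(\tilde p'+\tilde p)$, with $0/0=0$. Then

$$
|g|\le1,\qquad\Delta:=(\tilde P'-\tilde P)g\ge H^2(\tilde P',\tilde P),\qquad\tilde Pg^2\le\Delta.\tag{6}
$$

We also write

$$
\Lambda_Q(\lambda)=\inf_{\phi\in\Phi}\{\mu\phi+\lambda m_Q(\phi)\}.\tag{7}
$$

Under Assumption 1, this infimum and the one defining $s_Q$ are attained.

### A1.1 Preliminaries

**Proof of Theorem 1.** Let $\hat\phi$ be valid. Since $s_{Q'}$ is convex and non-increasing,

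$$
\mathbb E_{Q'}\,\mu\hat\phi\ge\mathbb E_{Q'}\,s_{Q'}(m_{Q'}(\hat\phi))\ge s_{Q'}(\alpha)\qquad\text{for all }Q'\in\mathcal Q.\tag{8}
$$

Fix $Q\in\mathcal Q_0$. Put $S=\mu\hat\phi-s_Q(\alpha)$, $e=\mathbb E_QS$ and $\ell=\ell_{Q,\alpha}(\hat\phi)$. Validity gives $\mathbb E_Q\ell\le e$, which proves $R_n\ge L_n$.

We have $|S|\le1$ and $S=\ell-\lambda_Q(\alpha)\{m_Q(\hat\phi)-\alpha\}$. Considering $\ell\le1$ and $\ell>1$ separately, (2) and (3) give $S^2\le C_1\ell$, where $C_1=2+2\kappa/\alpha^2$. Hence $\mathbb E_QS^2\le C_1e$.

Let $f,f'$ be the densities of the sample under $Q,Q'$, and let $h$ be their Hellinger distance. Write

$$
f'-f=2\sqrt f\,(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2.
$$

By (8) and the Cauchy–Schwarz inequality,

$$
s_{Q'}(\alpha)-s_Q(\alpha)\le\mathbb E_{Q'}S\le e+2h\sqrt{C_1e}+h^2\le2e+(1+C_1)\,nH^2(\tilde P',\tilde P).
$$

Rearrange, take the supremum over $Q,Q'$, and take the infimum over valid procedures. ∎

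### A1.2 The calibration algorithm

**Proof of Theorem 2.** Each term of an active sum has absolute value at most $b$, so $|B_j|\le2b=\alpha/6$. An active stage has $a_j\in[\alpha/2,3\alpha/2]$. Thus all $a_j$ lie in $[0,2\alpha]$, and all $\phi_j$ lie in $\Phi$.

The update gives $4^{1-j}a_j-4^{-j}a_{j+1}=3\cdot4^{-j}(a_j+B_j)$. Summing over $j$, for every data set,

$$
\sum_{j\ge1}3\cdot4^{-j}(a_j+B_j)=\alpha.\tag{9}
$$

At an active stage, let $\mathbb E_j$ denote expectation conditional on the earlier stages and on $(\phi,\psi)$. The block $D_j'$ is independent of these, and $\tau_j$ is a bounded stopping time. Wald's identity gives

$$
\mathbb E_jB_j=\frac{\mathbb E_j\tau_j}{k_j}(\tilde P\psi-a_j)\ \ge\ \frac{\mathbb E_j\tau_j}{k_j}\{m_Q(\phi)-a_j\}=\mathbb E_j\,m_Q(\phi_j)-a_j.\tag{10}
$$

At an inactive stage, $m_Q(\phi_j)=a_j+B_j$. Taking expectations in (9) proves validity. With exact certificates, (10) is an equality. ∎

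**Proof of Theorem 3.** Write $s=s_Q$, $\lambda=\lambda_Q$ and $\gamma_k=\gamma_k(Q)$.

*One active stage.* Put $a=a_j$, $k=k_j$ and $d=\tilde P\psi-a$. The quantity $J$ in (5) is a sum of two non-negative terms:

$$
J=\ell_{Q,a}(\phi)+\lambda(a)\{\tilde P\psi-m_Q(\phi)\}.
$$

By (2) and (3), $|d|\le\sqrt{\kappa J}+2\kappa J$. Further, $B_j-(\tau_j/k)d$ is a stopped martingale with second moment at most $\operatorname{Var}_{\tilde P}(\psi)/k$. When $J\le1$, these two facts give

$$
\mathbb E_jB_j^2\le C\operatorname{cost}(\phi,\psi).\tag{11}
$$

When $J>1$, (11) holds because $|B_j|\le1$.

Early stopping implies $|B_j|>b$. The equality in (10) therefore yields

$$
\begin{aligned}
\mathbb E_j\{\mu\phi_j-s(a)+\lambda(a)B_j\}
&=\frac{\mathbb E_j\tau_j}kJ+\Big(1-\frac{\mathbb E_j\tau_j}k\Big)\{1-a-s(a)\}\\
&\le J+b^{-2}\,\mathbb E_jB_j^2\le C\operatorname{cost}(\phi,\psi).
\end{aligned}\tag{12}
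$$

The block $D_j$ is independent of the earlier stages, which determine $a_j$. Hence the expected cost, given those stages, is at most $\gamma_{k_j}$.

*Summing the stages.* Define $G_j=\mu\phi_j-s(\alpha)+\lambda(\alpha)(a_j+B_j-\alpha)$. By (9),

$$
\mu\hat\phi-s(\alpha)=\sum_j3\cdot4^{-j}G_j.
$$

At an active stage,

$$
G_j=\{\mu\phi_j-s(a_j)+\lambda(a_j)B_j\}+\{s(a_j)-s(\alpha)+\lambda(\alpha)(a_j-\alpha)\}+\{\lambda(\alpha)-\lambda(a_j)\}B_j.
$$

By (1) and (2), the last two terms sum to at most $2\kappa(a_j-\alpha)^2+\kappa B_j^2$. At an inactive stage, $G_j\le2$, and either $\gamma_{k_j}=1$ or $(a_j-\alpha)^2>w^2$. Together with (11) and (12), this shows that

$$
\mathbb EG_j\le C\gamma_{k_j}+C\,\mathbb E(a_j-\alpha)^2.
$$

Since $a_j-\alpha=-3\sum_{i<j}B_i$, the Cauchy–Schwarz inequality and (11) give $\mathbb E(a_j-\alpha)^2\le Cj\sum_{i<j}\gamma_{k_i}$. The first claim follows from $\sum_{j\ge i}j4^{-j}\le C3^{-i}$.

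For the second claim, if $k_j\ge1$ then $\rho_{k_j}\le(n/k_j)\rho_n\le2^{j+2}\rho_n$. If $k_j=0$ then $\gamma_0=1\le2^{j+1}/n$. Both bounds are summable against $3^{-j}$. ∎

### A1.3 Optimal calibration under a convex contamination model

**Lemma A1.** Suppose Assumption 1 holds. For any $Q\in\mathcal Q$ and $\lambda,t>0$, there is a certificate with $-2t\le\psi\le1+2t$ such that

$$
\mu\phi+\lambda\tilde P\psi+\frac\lambda{2t}\operatorname{Var}_{\tilde P}\psi\le\sup_{Q'\in\mathcal Q}\Big\{\Lambda_{Q'}(\lambda)-\frac{\lambda t}2H^2(\tilde P',\tilde P)\Big\}.\tag{13}
$$

*Proof.* For $\phi\in\Phi$ and $g$ in the unit ball of $L^\infty(\tilde\nu)$, let

$$
F((\phi,g),Q')=\mu\phi+\lambda m_{Q'}(\phi)-\lambda t(\tilde P'-\tilde P)g+\frac{\lambda t}2\tilde Pg^2.
$$

This is affine in $Q'$. It is convex and weak\* lower semicontinuous in $(\phi,g)$, which ranges over a compact convex set.

For a given $Q'$, choose $\phi$ attaining (7) and $g$ as in (6). Then $F\le\Lambda_{Q'}(\lambda)-\lambda t\Delta/2$. By (M1), there is a single pair $(\phi,g)$ for which $\sup_{Q'}F$ is at most the right-hand side of (13).

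Set $\psi=tg+c_0$, where $c_0=\sup_{Q'}\{m_{Q'}(\phi)-t\tilde P'g\}\in[-t,1+t]$. Then $(\phi,\psi)$ is a certificate with the stated range, and

$$
\sup_{Q'}F=\mu\phi+\lambda\tilde P\psi+\frac{\lambda t}2\tilde Pg^2.
$$

The claim follows from $\operatorname{Var}_{\tilde P}\psi\le t^2\tilde Pg^2$. ∎

**Proof of Theorem 4.** If $bk<2$, use the trivial certificate, whose cost is at most $1\le C/k$. Otherwise put $t=bk/4$, and let $\mathcal K$ be the set of certificates with $-2t\le\psi\le1+2t$. Its members satisfy $|\psi-a|\le bk$ for all $a\in[0,1]$. The set $\mathcal K$ is weak\* compact and metrizable, and the cost is bounded and lower semicontinuous on it.

*Reduction to a finite prior.* By (2), the cost is $Ck$-Lipschitz in $a$, uniformly over $\mathcal K$ and $\mathcal Q_0$. Rounding $a$ to a finite grid of mesh at most $k^{-2}$ therefore adds at most $C/k$, and ensures measurability in $a$. Fix one such level. By (M2), it suffices to bound the Bayes risk for every finitely supported prior on $\mathcal Q_0$.

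*A tilted posterior mean.* Let $\mathbb E_D$ denote posterior expectation over $Q$, given the $k$ records $D$. Define

$$
\bar\lambda=\mathbb E_D\lambda_Q(a),\qquad\bar Q=\frac{\mathbb E_D[\lambda_Q(a)\,Q]}{\bar\lambda},\qquad K_D=\mathbb E_D[s_Q(a)+a\lambda_Q(a)].
$$

The pair $\bar Q$ lies in the convex hull of $\mathcal Q_0$. For every $\phi$,

$$
\mathbb E_D\,\ell_{Q,a}(\phi)=\mu\phi+\bar\lambda\,m_{\bar Q}(\phi)-K_D.
$$

The minimum over $\phi$ is $\beta_D=\Lambda_{\bar Q}(\bar\lambda)-K_D$. A Bayes risk cannot exceed the minimax risk, so the prior predictive mean of $\beta_D$ is at most $L_k(a)$.

Let $\phi^*$ attain this minimum, and put $u=m_{\bar Q}(\phi^*)$. Optimality implies $\mu\phi^*=s_{\bar Q}(u)$. We distinguish two cases.

*Case 1: $|u-a|>w$.* Use (3), the bounds (2), and Jensen's inequality under the tilted posterior:

$$
\beta_D\ge\kappa^{-1}\,\mathbb E_D\{m_Q(\phi^*)-a\}^2\ge c(u-a)^2\ge cw^2.
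$$

The trivial certificate then has posterior expected cost at most $1\le C\beta_D$.

*Case 2: $|u-a|\le w$.* For every $Q'\in\mathcal Q$,

$$
\Lambda_{Q'}(\bar\lambda)\le s_{Q'}(u)+\bar\lambda u=\Lambda_{\bar Q}(\bar\lambda)+s_{Q'}(u)-s_{\bar Q}(u).
$$

Apply Lemma A1 to $\bar Q$, $\bar\lambda$ and $t$, and subtract $K_D$. This gives a certificate in $\mathcal K$ with

$$
\mathbb E_DJ+\frac{\bar\lambda}{2t}\operatorname{Var}_{\bar Q}\psi\le\beta_D+r_{\bar\lambda t/2}(u),
$$

where the variance is under the observed law of $\bar Q$. The variance of a mixture is at least the corresponding average of variances, so

$$
\bar\lambda\operatorname{Var}_{\bar Q}\psi\ge\mathbb E_D[\lambda_Q(a)\operatorname{Var}_{\tilde P}\psi]\ge(2\kappa)^{-1}\,\mathbb E_D\operatorname{Var}_{\tilde P}\psi.
$$

Since $J\ge0$ and $\bar\lambda t/2\ge bk/(16\kappa)$, the posterior expected cost is at most $C\{\beta_D+r_{ck}(u)\}$. Here $|u-\alpha|\le2w$.

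*Conclusion.* In both cases, the smallest posterior expected cost is at most

$$
C\beta_D+C\sup_{|u-\alpha|\le2w}r_{ck}(u).
$$

The posterior lies in a finite-dimensional simplex, and the cost is bounded. A finite partition of that simplex therefore gives a measurable rule attaining this bound up to any prescribed error. Averaging over $D$ completes the proof. ∎

**Proof of Theorem 5.** A regular rate changes by at most a constant factor when its index does, and it satisfies $1/n\le\rho_n/\rho_1$.

Suppose statement 1 holds. Theorem 1 gives $L_n\le R_n$ and, for large $n$, $r_n\le2R_{\lfloor n/C\rfloor}$. The constant $C$ is uniform on compact subsets of $I$, so statement 2 follows.

Suppose statement 2 holds, and fix a compact subset of $I$. Choose $w$ so that its closed $2w$-neighborhood lies in $I$. Theorem 4 gives $\gamma_k(Q)=O(\rho_k)$, uniformly over $Q\in\mathcal Q_0$ and over $\alpha$ in the compact subset. Theorems 2 and 3 then give statement 1. All constants in these proofs are uniform when $\alpha$ is bounded away from zero. ∎

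**Proof of Proposition 1.** By (8), $\mathbb E_Q\,\mu\hat\phi\ge s_{Q'}(\alpha)-\sqrt nH(\tilde P',\tilde P)$ for every $Q'$. This proves the lower bound.

Fix $Q$ and $\varepsilon\in(0,1)$, and write $s^*=s_Q^*(\alpha)$. Choose $h>0$ such that $s_{Q'}(\alpha)\le s^*+\varepsilon$ whenever $H(\tilde P',\tilde P)\le h$. Consider

$$
F=m_{Q'}(\phi)-h^{-2}(\tilde P'-\tilde P)g,\qquad\mu\phi\le s^*+2\varepsilon,\quad|g|\le1.
$$

If $H\le h$, take $g=0$ and $\phi=\varepsilon+(1-\varepsilon)\phi'$, where $\phi'$ is an oracle set for $Q'$. Then $F\le(1-\varepsilon)\alpha$. If $H>h$, take $\phi=0$ and $g$ as in (6). Then $F\le0$.

By (M1), one pair $(\phi,g)$ has $F\le(1-\varepsilon)\alpha$ for all $Q'$. Thus $\psi=(1-\varepsilon)\alpha+h^{-2}(g-\tilde Pg)$ gives a certificate with $\tilde P\psi<\alpha$.

For each integer bound on $|\psi|$, take a countable weak\*-dense set of certificates. Enumerate their union as $(\phi_i,\psi_i)$. For every $Q$ and $\varepsilon$, some $i$ then satisfies $\tilde P\psi_i<\alpha$ and $\mu\phi_i<s^*+3\varepsilon$.

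Let $\bar\psi_i$ be the sample mean of $\psi_i$. Output the smallest $\phi_i$ among the indices $i\le n$ with

$$
\bar\psi_i+2\|\psi_i\|_\infty\sqrt{(\log n)/n}\le\alpha-1/n.
$$

Output the full set if there is no such index or if $n<1/\alpha$. By Hoeffding's inequality and a union bound, all qualifying sets have miscoverage at most $\alpha-1/n$, with probability at least $1-1/n$. The procedure is therefore valid. Any fixed $i$ with $\tilde P\psi_i<\alpha$ qualifies with probability tending to one, which proves convergence of the size. ∎

### A1.4 Regression and survival data

**Proof of Theorem 6.** For $p\in\mathcal P_A$, the oracle set at level $a$ is $[-q^*,q^*]$, with $q^*=s_Q(a)$. Differentiation gives $\lambda_Q(a)=1/\{2p(q^*)\}$ and, almost everywhere, $s_Q''(a)=-p'(q^*)/\{4p(q^*)^3\}$. Thus Assumption 2 holds with $I=(0,1/2)$. Writing $\phi^*=\mathbb 1_{[-q^*,q^*]}$, we also have

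$$
\ell_{Q,a}(\phi)=\int_{-1}^1(\phi-\phi^*)\{\tfrac12-\lambda_Q(a)p\}\,dz\le C\int_{-1}^1|\phi-\phi^*|\,\big||z|-q^*\big|\,dz.\tag{14}
$$

*A common certifier.* Let $h=h_k\to0$. Suppose that for every $q\in[0,1]$ there is an exact certificate $(\phi_q,\psi_q)$ satisfying

$$
\big|\phi_q(z)-\mathbb 1\{|z|\le q\}\big|\le\mathbb P\big[|\Theta|\ge\big||z|-q\big|\big]\tag{15}
$$

for some random variable $\Theta$ with $\mathbb E\Theta^2\le Ch^2$. Suppose also that, over $\mathcal P_A$,

$$
\operatorname{Var}_{\tilde P}\psi_q\le Ckh^2,\qquad\|\psi_q\|_\infty\le Ckh.\tag{16}
$$

The certifier chooses $\hat q\in h\mathbb Z\cap[0,1]$ to minimize $|\bar\psi_q-a|$, where $\bar\psi_q$ is the mean over its $k$ records. The requirement $|\psi-a|\le bk$ holds for large $k$. For the remaining $k$ we use the trivial certificate.

By (14) and (15),

$$
\ell_{Q,a}(\phi_q)\le C\{h^2+(q-q^*)^2\},\qquad|m_Q(\phi_q)-P[|Z|>q]|\le Ch.
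$$

Let $e_q=\bar\psi_q-\tilde P\psi_q$ and $v=\operatorname{Var}_{\tilde P}\psi_q$. By (16),

$$
\mathbb Ee_q^4\le3(v/k)^2+4\|\psi_q\|_\infty^2\,v/k^3\le Ch^4.
$$

Let $q_0$ be a grid point nearest to $q^*$. Since $p\ge1/A$, the definition of $\hat q$ gives $|\hat q-q^*|\le C(h+|e_{\hat q}|+|e_{q_0}|)$. By Markov's inequality, a grid point $j\ge1$ steps from $q_0$ is selected with probability at most $Cj^{-4}$. Hence $\mathbb E(\hat q-q^*)^2\le Ch^2$, and so $\gamma_k\le Ch_k^2$. By Theorems 2 and 3, it remains only to construct the certificates.

*Laplace error.* Take $h=k^{-1/5}$, and let $\Theta/h$ have a fixed smooth, compactly supported density. On the real line, define

$$
\phi_q(z)=\mathbb P[|z+\Theta|\le q],\qquad\psi_q=1-\phi_q+\sigma^2\phi_q''.
$$

Convolution with the Laplace density inverts the operator $1-\sigma^2\partial^2$, so this certificate is exact. We have $\|\phi_q''\|_\infty\le Ch^{-2}$, $\int(\phi_q'')^2\le Ch^{-3}$ and $\tilde p\le A$. These give (16).

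*Current status.* Take $h=k^{-1/3}$, and let $W_q\subseteq[0,1]$ be an interval of length $h$ containing $q$. Define

$$
\phi_q(z)=\mathbb P[|z|\le U\mid U\in W_q],\qquad\psi_q=1-h^{-1}\mathbb 1\{U\in W_q,\ |Z|\le U\}.
$$

This certificate is exact. It satisfies (15) with $\Theta=h$. Both its variance and its supremum norm are at most $1/h$, which gives (16).

*Any known additive noise.* Choose $t_0\in(0,1]$ such that $|\mathbb Ee^{it\xi}|\ge1/2$ for $|t|\le t_0$. For an integer $d$, put $h=1/d$, $t=t_0/d$ and $x(z)=\sin(tz)/\sin t$. The map $x$ is an odd bijection of $[-1,1]$, with derivative at least $1/2$.

Let $\Theta_0$ have as its density a Jackson kernel: an even, non-negative trigonometric polynomial on $[-\pi,\pi]$, of degree at most $d$, with second moment $O(d^{-2})$. Define

$$
\phi_q(z)=\mathbb P\big[\,|\cos(\arccos x(z)+\Theta_0)|\le x(q)\,\big].
$$

Then (15) holds with $\Theta=2\Theta_0$.

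As a function of $\arccos x(z)$, $\phi_q$ is a cosine polynomial of degree at most $d$, with coefficients bounded by $2$. The absolute coefficients of the Chebyshev polynomial $T_j$ sum to at most $3^j$. Expanding the powers of $x(z)$ therefore gives

$$
\phi_q(z)=\sum_{|j|\le d}c_je^{ijtz}\quad\text{on }[-1,1],\qquad\sum_j|c_j|\le(C_0d)^d.
$$

The real function $\psi_q(\tilde z)=1-\sum_jc_je^{ijt\tilde z}/\mathbb Ee^{ijt\xi}$ gives an exact certificate. Choose the largest $d$ with $(C_0d)^d\le k^{1/4}$. Then $d\asymp\log k/\log\log k$, and (16) holds.

In all three constructions, $\mathbb E[\psi_q\mid Z=z]=1-\phi_q(z)$ for every $z\in[-1,1]$. Exactness thus holds for every clean law, including laws with atoms.

*Lower bounds.* Fix one density $p$ in the target class, with oracle radius $q^*\in(0,1)$ at level $\alpha$. Let $N$ be a $C^2$ function supported in $(0,1)$, with $|N''|\le1/A$ and $N(q^*)<0$.

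Then $p_1(z)=p(z)+N'(|z|)$ is an even density, non-increasing in $|z|$ and bounded by $2A$. Its mass outside $[-q^*,q^*]$ is $\alpha+2|N(q^*)|$. Its oracle size is therefore at least $q^*+|N(q^*)|/(2A)$, and

$$
r_k(\alpha)\ge\frac{|N(q^*)|}{2A}-kH^2(\tilde P_1,\tilde P).\tag{17}
$$

Below, $c_1>0$ is a constant small enough to ensure $|N''|\le1/A$. We bound $H^2$ by the $\chi^2$-divergence.

For current status, let $N(z)=-c_1h^2g((z-q^*)/h)$, where $g$ is a smooth compactly supported function with $g(0)=1$. The conditional probability of the event given $U=u$ changes by $2N(u)$, and it is bounded away from $0$ and $1$ near $q^*$. Thus $H^2\le Ch^5$. Taking $h$ to be a small multiple of $k^{-1/3}$ in (17) gives $r_k\ge ck^{-2/3}$.

For Laplace error, let $g$ be smooth, odd and compactly supported, with $g'(0)=1$. Put

$$
u(z)=c_1h^3g((z-q^*)/h),\qquad N(z)=\int_0^zu-\sigma^2u'(z).
$$

Then $N(q^*)=-c_1\sigma^2h^2+O(h^4)$ and $\tilde p_1(z)-\tilde p(z)=u(|z|)$. Since $\tilde p$ is bounded below on $[-1,1]$, we get $H^2\le Ch^7$. Taking $h$ to be a small multiple of $k^{-1/5}$ gives $r_k\ge ck^{-2/5}$.

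For Gaussian error, let $d\ge8$ be a multiple of four. Put $g(x)=(1-x^2)^{5/2}T_d(x)$ on $[-1,1]$, and $g=0$ elsewhere. Then $g(0)=1$. The bounds $|T_d'|\le d^2$ and $(1-x^2)|T_d''|\le2d^2$ give $|g''|\le Cd^2$. By Chebyshev orthogonality, $g$ is orthogonal to all polynomials of degree below $d-6$. Set

$$
N(z)=-c_1d^{-2}g((z-q^*)/\delta),\qquad\delta=\tfrac12\min\{q^*,1-q^*\}.
$$

The moments $M_j$ of $p_1-p$ vanish for $j\le d-6$, and they are all bounded by $2$.

Let $f$ be the noise density. Since $p$ is even and supported in $[-1,1]$, we have $\tilde p\ge e^{-1/(2\sigma^2)}f$. The Hermite expansion then gives

$$
H^2\le C\int\frac{(\tilde p_1-\tilde p)^2}f=C\sum_j\frac{M_j^2}{\sigma^{2j}j!}\le\frac{C^d}{(d-6)!}.
$$

This is at most $k^{-2}$ when $d$ is a sufficiently large multiple of $\log k/\log\log k$. By (17), $r_k\ge c(\log\log k/\log k)^2$.

In each case, Theorem 1 transfers the lower bound on $r_n$ to $R_n$, and the upper bound on $R_n$ to $r_n$. ∎
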